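# On the Limits of Explaining Graph Convolutional Networks With Tangent Kernels: The Weisfeiler–Leman Dimension of Finite-Width Corrections

Claude

*Autonomous unpublished manuscript*

**The tangent kernel of a graph convolutional network (GCN) predicts the output of an infinitely wide network before training. We determine how much information about the graph is needed to improve this prediction at finite width $d$. We use the model of Zhou and Wang (2023), which has trainable biases at every node, with one-hot features, a scalar output, a smooth activation, and gradient flow on the square loss. On a fixed graph, the mean output at a test node has an expansion in powers of $1/d$. We prove that the coefficient of $d^{-j}$ is determined by the $(2j+2)$-dimensional Weisfeiler–Leman (WL) test. For two or more hidden layers, a nonaffine activation, and a weight scale outside a discrete set, we construct a graph on which dimension $2j+1$ fails. Under these conditions, the best error rate of a predictor bounded by $k$-WL is exactly $d^{-\lfloor k/2\rfloor}$. With one hidden layer and $k\ge2$, it is $d^{-\lceil k/2\rceil}$.**

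## 1 Introduction

Graph convolutional networks (GCNs; Kipf & Welling, 2017) are a standard tool for semisupervised node classification. Zhou and Wang (2023) proposed to explain their predictions in advance of training. From the GCN tangent kernel (GCNTK) $\Theta$, they form the contribution ratio $\mathcal M=\Theta_{test,train}\Theta_{train,train}^{-1}$. At infinite width, the mean trained output is $\mathcal M$ applied to the training labels. They bound the drift of the kernel at width $d$ by $O(d^{-1/2})$. They also compute $\mathcal M$ on small graphs with one-hot features, where the explanation depends on graph structure alone.

One may hope to sharpen this explanation at finite width by correcting the kernel, or by adding kernels on triples and quadruples of nodes. In this article, we find the exact limit of that approach. We measure the structural information used by a predictor with the Weisfeiler–Leman (WL) hierarchy, whose $k$th level refines colors of $k$-tuples of nodes.

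All results concern the mean output over the initialization, on a fixed graph as $d\to\infty$. They assume one-hot features, nodewise biases, a scalar output, the square loss, and a smooth activation with bounded derivatives. Our contributions are the following:

- *An upper bound at every order.* At every training time, including convergence, the coefficient of $d^{-j}$ is determined by $(2j+2)$-WL. With one hidden layer, dimension $\max\{2,2j+1\}$ suffices.
- *A matching construction.* For every nonaffine activation and every $j$, we build a graph with two test nodes that are equivalent one dimension lower. Their coefficients of $d^{-j}$ differ at any given positive time, for all weight scales outside a discrete set.
- *The optimal accuracy of an explanation.* These bounds give the exact error exponent at each WL dimension, for generic weight scale. The GCNTK has dimension two and error $O(1/d)$, and no predictor of dimension two has a better rate. With two or more hidden layers, dimension three does not help either.

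## 2 Related Work

**2.1 Tangent Kernels on Graphs.** The neural tangent kernel is due to Jacot, Gabriel, and Hongler (2018). Du et al. (2019) adapted it to graph classification. Node-level versions are studied by Zhou and Wang (2023) and by Sabanayagam, Esser, and Ghoshdastidar (2022). Qin, Song, and Sun (2023) give a polynomial width at which a trained graph network is close to kernel regression. These works analyze one predictor. Our lower bound applies to every predictor of a given WL dimension.

**2.2 Finite-Width Corrections.** For fully connected networks, Huang and Yau (2020) approximate training to any order by a hierarchy of higher-order kernels. Dyer and Gur-Ari (2020) compute the first correction with Feynman diagrams, and Hanin (2022) obtains expansions at initialization. Tree expansions for polynomial activations appear in Aitken and Gur-Ari (2020) and in Cirone, Hamdan, and Salvi (2024). Our proof that an expansion exists adapts these methods. Our new results concern the WL dimension of its coefficients.

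**2.3 Expressive Power.** Message passing without node identifiers is bounded by 1-WL (Morris et al., 2019; Xu, Hu, Leskovec, & Jegelka, 2019). With random node features and suitably chosen weights, it is universal on graphs of bounded size (Abboud, Ceylan, Grohe, & Lukasiewicz, 2021), and its expectation can count short cycles (Kanatsoulis et al., 2025). With a fixed palette of random colors and a fixed number of trials, it is incomparable with $k$-WL for $k\ge2$ (Nerem et al., 2026). Those results describe what some choice of weights can do. To our knowledge, no earlier work identifies the WL dimension of each order in the width for weights produced by training.

We use the homomorphism description of WL (Dvořák, 2010), which Zhang et al. (2024) developed as a measure of GNN expressivity. Our graphs are instances of the construction of Cai, Fürer, and Immerman (1992), and our parity argument for them follows Roberson (2022).

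## 3 Preliminaries

An *instance* consists of a simple graph $G=(V,E)$ on $N$ nodes, a training set $S\subset V$ with labels $y\in\mathbb R^S$, and a test node $u\notin S$. The matrix $A$ is either the adjacency matrix $A_G$ or its renormalization $\tilde D^{-1/2}(A_G+I)\tilde D^{-1/2}$, where $\tilde D$ is the degree matrix of $A_G+I$. All results hold for both choices.

We use equations 3.1 and 3.2 of Zhou and Wang (2023), with the features $X^0=I$ of their experiments:

$$H^l=\frac{\sigma_w}{\sqrt{d_{l-1}}}AX^{l-1}\omega^l+\sigma_b\beta^l,\qquad X^l=\phi(H^l),\qquad l=1,\dots,L+1.\tag{3.1}$$

Here $L\ge1$, $d_0=N$, $d_1=\dots=d_L=d$, $d_{L+1}=1$, and $\sigma_w,\sigma_b>0$. The output is $f=H^{L+1}\in\mathbb R^N$. The parameter vector $\theta$ collects the entries of $\omega^l\in\mathbb R^{d_{l-1}\times d_l}$ and $\beta^l\in\mathbb R^{N\times d_l}$, which start as independent standard gaussians. Training follows

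$$\dot\theta_t=-\nabla\mathcal L(\theta_t),\qquad \mathcal L=\frac12\sum_{v\in S}(f_v-y_v)^2.\tag{3.2}$$

The residual is $r_t=f(\theta_t)_S-y$. The kernel at time $t$ is $(\Theta_t)_{vw}=\nabla f_v(\theta_t)\cdot\nabla f_w(\theta_t)$, and the GCNTK $\Theta$ is the limit of $\Theta_0$ as $d\to\infty$. We study

$$m_d(t)=\mathbb E f_u(\theta_t).\tag{3.3}$$

**Assumption 1.** The activation $\phi$ is smooth, and each of its derivatives of positive order is bounded.

This covers tanh, sigmoid, and softplus, but not ReLU. Implied constants may depend on everything except $d$ and $t$.

**Definition 1.** *Color each training node by its label, and give all other nodes one further color. The following game is played on two instances with equally many nodes. There are $k+1$ pairs of pebbles, one of which starts on the two test nodes. In each round Spoiler lifts a pair, Duplicator names a bijection $\pi$ between the node sets, and Spoiler places the pair on some $(v,\pi(v))$. The instances are $k$-WL equivalent if Duplicator can ensure that the pebbles always preserve colors, equality, and adjacency. A function of instances is $k$-WL invariant if it agrees on equivalent instances.*

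This is the usual game description of the $k$-dimensional WL test, with color refinement at $k=1$ (Cai et al., 1992; Hella, 1996).

## 4 Main Results

**4.1 Expansion With Respect to Width $d$.** The nodewise output bias makes training converge at every width.

**Lemma 1.** *The flow 3.2 exists for all time and converges, with*

$$\|r_t\|_2\le e^{-\sigma_b^2t}\|r_0\|_2,\qquad \int_0^\infty\|\dot\theta_t\|_2\,dt\le\|r_0\|_2/\sigma_b.\tag{4.1}$$

**Proof.** The derivatives in $\beta^{L+1}$ give $\Theta_t\succeq\sigma_b^2I$, so $\|\dot\theta_t\|_2\ge\sigma_b\|r_t\|_2$. While $r_t\ne0$, we have

$$\frac{d}{dt}\|r_t\|_2=-\frac{\|\dot\theta_t\|_2^2}{\|r_t\|_2}\le-\sigma_b\|\dot\theta_t\|_2\le-\sigma_b^2\|r_t\|_2.$$

Both bounds follow by integration. A trajectory of finite length cannot blow up and has a limit. □

**Theorem 1.** *Under assumption 1, each instance has functions $c_0,c_1,\dots$ such that, for every $J$,*

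$$\sup_{0\le t\le\infty}\Big|m_d(t)-\sum_{j<J}c_j(t)d^{-j}\Big|=O(d^{-J}).\tag{4.2}$$

*Moreover, $c_0(t)=\Theta_{uS}\Theta_{SS}^{-1}(I-e^{-t\Theta_{SS}})y$, so that $c_0(\infty)=\mathcal My$.*

**4.2 The WL Dimension of the Corrections.** Define

$$\kappa_j=\begin{cases}2j+2,&L\ge2,\\ \max\{2,2j+1\},&L=1.\end{cases}\tag{4.3}$$

**Theorem 2.** *Under assumption 1, $c_j(t)$ is $\kappa_j$-WL invariant for every $j\ge0$ and $t\in[0,\infty]$.*

Theorems 1 and 2 are proved in appendixes A and B. The idea is that a hidden channel which couples $2m$ node indices costs a factor $d^{1-m}$. At order $d^{-j}$, removing $2j$ node indices therefore leaves only pairwise couplings. Because the loss is quadratic, these form a graph of treewidth at most two.

**4.3 A Matching Lower Bound.** For a standard gaussian $\xi$, put

$$\mu_q=\mathbb E\,\phi^{(q)}(\sigma_b\xi),\qquad \tau(t)=(1-e^{-\sigma_b^2t})/\sigma_b^2.\tag{4.4}$$

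Up to nonzero factors, the $\mu_q$ are the Hermite coefficients of $\phi(\sigma_b\,\cdot)$. A nonaffine $\phi$ satisfying assumption 1 is not a polynomial, so infinitely many $\mu_q$ are nonzero. Given $j$, fix $q\ge\max\{2,2j+1\}$ with $\mu_q\ne0$.

We first build a *template* $B$. Let $p=1$ if $L\ge2$, and $p=2j+1$ if $L=1$. Take $p+1$ copies of the following tree, with roots $z_0,\dots,z_p$. The root lies in layer $L+1$ and has one child. Each vertex in layers $L,\dots,1$ has $q$ children, and the leaves lie in layer 0.

Group the trees in pairs, and call corresponding vertices of paired trees *partners*. Choose $j+1$ pairs of partners in layer 1 and call these $2j+2$ vertices *special*. Now identify the leaves in pairs:

1. For every two special vertices, identify a leaf of one with a leaf of the other.
2. Identify the remaining leaves of each layer-1 vertex with those of its partner.

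The result is $B$. Let $n_E$ be its number of edges and $n_H$ its number of vertices in layers $1,\dots,L$.

The graph $G$ has nodes $(z,x)$, where $z\in V(B)$ and $x$ assigns a bit to each edge at $z$. Unless $z$ is a root, these bits must have even sum. The nodes with a given $z$ form its *fiber*. Join $(z,x)$ and $(z',x')$ when $zz'$ is an edge of $B$ on which $x$ and $x'$ agree. The training nodes are $(z_i,0)$ for $1\le i\le p$, all with label 1. The two test nodes are $u=(z_0,0)$ and $u'=(z_0,1)$. We write $\Delta$ for the value of a quantity at $u$ minus its value at $u'$.

**Theorem 3.** *Let $\phi$ be nonaffine and satisfy assumption 1. The nodes $u$ and $u'$ are $(\kappa_j-1)$-WL equivalent. For every $t\in(0,\infty]$, the difference $\Delta c_j(t)$ extends to a real analytic function of $\sigma_w\in\mathbb R$, and*

$$\Delta c_j(t)=C\,\mu_q^{n_H}\,\tau(t)^p\,\sigma_w^{n_E}+O(\sigma_w^{n_E+1})\qquad(\sigma_w\to0)\tag{4.5}$$

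*with $C>0$. Hence $\Delta c_j(t)\neq0$ for all but finitely many $\sigma_w$ in each bounded interval.*

The proof is in appendix C. Its main task is to exclude cancellation among the many diagrams of order $j$. The template is designed so that all separating diagrams with the fewest edges have the same dependence on $\phi$ and $t$.

**4.4 The Optimal Accuracy of an Explanation.** A *predictor* is any real function of the instance, the width, the time, and the hyperparameters. Let $\gamma(k)=\min\{j:\kappa_j>k\}$. Then $\gamma(1)=0$, and for $k\ge2$,

$$\gamma(k)=\begin{cases}\lfloor k/2\rfloor,&L\ge2,\\ \lceil k/2\rceil,&L=1.\end{cases}\tag{4.6}$$

**Theorem 4.** *Let assumption 1 hold, and let $k\ge1$.*

*(a) Some $k$-WL invariant predictor approximates $m_d(t)$ with error $O(d^{-\gamma(k)})$ on every instance, uniformly in $t$.*

*(b) Let $\phi$ be nonaffine and $t\in(0,\infty]$. There is a labeled graph with two test nodes such that, for each $\sigma_w$ outside a discrete set, the following holds with some $c>0$ and all large $d$. Every $k$-WL invariant predictor of $m_d(t)$ has error at least $c\,d^{-\gamma(k)}$ at one of the two nodes.*

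**Proof.** For part a, take $\sum_{j<\gamma(k)}c_j(t)d^{-j}$ and use theorems 1 and 2. For part b, apply theorem 3 with $j=\gamma(k)$. The two nodes are $k$-WL equivalent, so they receive the same prediction. Their coefficients of order below $j$ agree by theorem 2. Thus $\Delta m_d(t)=\Delta c_j(t)d^{-j}+O(d^{-j-1})$ with $\Delta c_j(t)\ne0$. □

**Remark 1.** Formulas built from $A$, the training mask, and $y$ by matrix products, inverses, and entrywise functions are 2-WL invariant (see Geerts, 2021). Under the hypotheses of part b, no corrected kernel or contribution ratio of this kind improves the rate $1/d$ of $\mathcal My$, however it depends on $d$. The bound does not restrict procedures outside the WL class, such as running the training itself.

## 5 A Small Example

Take $L=1$, $\phi=\tanh$, $A=A_G$, and $j=1$. Since $\tanh'$ decreases in the absolute value of its argument,

$$\mu_3=\sigma_b^{-2}\operatorname{Cov}\big(\xi^2,\tanh'(\sigma_b\xi)\big)<0,$$

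so we may choose $q=3$. The template is $K_4$ with each edge subdivided and a root attached to each of the four original vertices. The graph $G$ has 52 nodes, three of them labeled.

The GCNTK gives $u$ and $u'$ the same mean prediction at all times. For the finite network,

$$\lim_{d\to\infty}d\,\Delta m_d(t)=\frac{320}{52^6}\,\mu_3^4\,\tau(t)^3\sigma_w^{16}+O(\sigma_w^{17}).\tag{5.1}$$

The constant comes from the count in section C.3. The six shared leaves give $N^{-6}$, and the template has 8 edge sets with all degrees even. For each order of the training nodes, the three pairings of the output weights admit 16, 12, and 12 choices of gradient pairs. The constant is small, and we have not tried to optimize it.

## 6 Conclusion

For the smooth GCN studied here, with one-hot features and nodewise biases, the expansion of the mean output in $1/d$ follows the WL hierarchy. The tangent kernel needs dimension two. With two or more hidden layers, a nonaffine activation, and generic weight scale, each further power of $1/d$ needs exactly two more dimensions. The proofs use smoothness, $\sigma_b>0$, and the square loss. They do not cover ReLU, cross-entropy, or graphs that grow with the width.

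## Appendix A: Diagrams for Polynomial Activations

Let $\mathcal D=-\nabla\mathcal L\cdot\nabla$ be differentiation along the flow. In this appendix $\phi(x)=\sum_n\phi_nx^n$ is a polynomial, and we compute $\mathbb E\,\mathcal D^nf_u$ at initialization.

**A.1 Patterns.** A *pattern* is a multigraph $F$ with one test root and a set of training roots, each training root $z$ carrying an integer $a_z\ge0$. Define

$$\hom(F)=\sum_\nu\ \prod_{zz'\in E(F)}A_{\nu(z)\nu(z')}\prod_{z\text{ training root}}y_{\nu(z)}^{a_z},\tag{A.1}$$

where $\nu:V(F)\to V$ sends the test root to $u$ and the training roots into $S$. The next lemma is a weighted form of one direction of Dvořák (2010).

**Lemma 2.** *If $F$ has treewidth at most $k$, where $k\ge1$, then $\hom(F)$ is $k$-WL invariant.*

**Proof.** In a winning position for Duplicator, paired nodes have equal degrees, since otherwise Spoiler wins with a second pair. Thus every factor in equation A.1, including the indicator of $S$, agrees on winning positions.

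Among functions of at most $k+1$ node variables, this property is preserved by products. It is also preserved by summing out one variable, because Duplicator's bijection matches the terms. A tree decomposition, rooted at a bag containing the test root, computes $\hom(F)$ by these two operations. □

**A.2 Diagrams.** Write $f_v=g_v+\sigma_b\beta_v^{L+1}$. Multiplying out equation 3.1 expresses $g_v$ as a sum over layered trees whose root, in layer $L+1$, has one child. Each vertex $z$ has a node index $\nu(z)$. Vertices in layers $1,\dots,L$ are *hidden* and also have a channel index $i(z)\in\{1,\dots,d\}$. The root has channel 1. The factors are as follows:

- A hidden vertex in layer $l$ with $m$ children and $b$ *bias marks* contributes $\binom{m+b}{b}\phi_{m+b}(\sigma_b\beta^l_{\nu(z)i(z)})^b$.
- An edge from $z$ in layer $l\ge2$ to a child $z'$ contributes $\sigma_wd^{-1/2}A_{\nu(z)\nu(z')}\omega^l_{i(z')i(z)}$.
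- An edge from $z$ in layer 1 to a leaf $z'$ contributes $\sigma_wN^{-1/2}A_{\nu(z)\nu(z')}\omega^1_{\nu(z')i(z)}$.

Both $f_u$ and $\mathcal L$ are sums of such trees if we allow bias marks and powers of $y$ at the root. Since the loss is quadratic, *the children and bias marks of a root number at most two in total*.

An inner product of two gradients selects one parameter factor from each side, of the same kind and layer, removes both, and equates their indices. We call this a *gradient pair*. Wick's formula pairs all remaining factors in the same way. Consequently, $\mathbb E\,\mathcal D^nf_u$ is a finite linear combination of *diagrams*: forests with one test tree and $n$ training trees, in which all parameter factors are paired. The coefficients do not depend on the instance, on $d$, or on $\sigma_w$.

Node indices are equated only by pairs of bias marks and pairs of first-layer weights. Making these identifications in the forest gives a pattern $F$.

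The equalities among channel indices divide the hidden vertices into *classes*. Call two hidden vertices *mates* if the weights on their parent edges are paired. Mates lie in the same class, and their parents either lie in a common class or are roots. In particular, each class has even size.

Each hidden vertex contributes $d^{-1/2}$ through its parent edge, and each class contributes a free sum over $d$ channels. The value of the diagram is therefore

$$\sigma_w^{|E(F)|}N^{-n_0}d^{-j}\hom(F),\qquad j=\sum_{\text{classes }\mathcal C}\Big(\frac{|\mathcal C|}{2}-1\Big),\tag{A.2}$$

where $n_0$ is the number of pairs of layer-0 leaves. We call the nonnegative integer $j$ the *order* of the diagram.

**Lemma 3.** *The pattern of a diagram of order $j$ has treewidth at most $\kappa_j$.*

**Proof.** Instead of identifying vertices, join them by extra edges. The pattern is a minor of the resulting graph, so it suffices to bound the treewidth of that graph. We ignore loops and multiplicities.

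Keep one pair of mates in each class and delete the other $2j$ hidden vertices. We show that what remains has treewidth at most two. For this, we eliminate vertices with at most two neighbors, joining the neighbors each time.

First eliminate the layer-0 leaves. Each pair of leaves creates at most one edge, between two vertices of the same class. Then proceed upward through the layers. When a layer is reached, each remaining vertex in it is adjacent only to its mate and its parent. Eliminate two mates in succession. This creates at most one lasting edge, between their parents. If those parents are distinct, hidden, and not deleted, then they are mates. So the same property holds in the next layer.

Only roots remain at the end. Each child or bias mark of a root has produced at most one edge at that root, so the remaining graph has maximum degree at most two. Adding the deleted vertices to every bag gives treewidth at most $2j+2$.

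If $L=1$ and $j\ge1$, keep one more hidden vertex, so that $2j-1$ are deleted and one class retains three. After the leaves are eliminated, only those three vertices can have degree above two. Such a graph contains no subdivision of $K_4$ and thus has treewidth at most two. The total is at most $2j+1$. □

By lemmas 2 and 3, for polynomial $\phi$,

$$\mathbb E\,\mathcal D^nf_u\ \text{ is a polynomial in }1/d\text{ whose }j\text{th coefficient is }\kappa_j\text{-WL invariant.}\tag{A.3}$$

## Appendix B: Smooth Activations and Training

**B.1 Moment Polynomials.** Call $\phi$ *tame* if it is smooth and it and all its derivatives grow at most polynomially. Define

$$K^1=\sigma_b^2I+\frac{\sigma_w^2}{N}AA^\top,\qquad K^{l+1}=\sigma_b^2I+\sigma_w^2A\,\mathbb E_{Z\sim\mathcal N(0,K^l)}[\phi(Z)\phi(Z)^\top]A^\top.$$

A *gaussian moment* at covariance $K$ is a quantity $\mathbb E_{Z\sim\mathcal N(0,K)}\prod_\alpha\phi^{(a_\alpha)}(Z_{v_\alpha})$, with a finite product. By the formula for the gaussian density, it is analytic in $K\succ0$. By gaussian integration by parts (Price, 1958), its derivatives in $K$ are linear combinations of gaussian moments. They grow at most polynomially in $K$.

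A *moment polynomial* is a polynomial in $\sigma_w$ and finitely many gaussian moments at $K^1,\dots,K^L$, with coefficients independent of $\phi$. Since $K^l\succeq\sigma_b^2I$, induction on $l$ shows that it is real analytic in $\sigma_w\in\mathbb R$ and that its derivative in $\sigma_w$ is again a moment polynomial.

**Lemma 4.** *Fix $\sigma_w\in\mathbb R$. If a linear combination of moment polynomials, possibly from several instances, vanishes for every polynomial $\phi$, then it vanishes for every tame $\phi$.*

**Proof.** Given a tame $\phi$, choose $s$ larger than all the entries $K^l_{vv}$ involved. Polynomials are dense in the gaussian Sobolev spaces of every order and every finite exponent (Bogachev, 1998, chapter 5). So there are polynomials $\psi_n$ with $\psi_n^{(a)}\to\phi^{(a)}$ in $L^b(\mathcal N(0,s))$ for all $a$ and all finite $b$. For $\sigma_b^2\le s'\le s$, the density of $\mathcal N(0,s')$ is at most $\sqrt s/\sigma_b$ times that of $\mathcal N(0,s)$.

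Let $K_n^l$ be the covariances for $\psi_n$, so that $K_n^1=K^1$. Suppose $K_n^l\to K^l$. Hölder's inequality and the density bound let us replace $\psi_n$ by $\phi$ in each gaussian moment at $K_n^l$, with vanishing error. By continuity in the covariance, these moments converge to those of $\phi$ at $K^l$. Hence $K_n^{l+1}\to K^{l+1}$. All moment polynomials therefore converge. □

**B.2 Expansion at Initialization.** An *index sum* is an integer power of $\sqrt d$ times a sum, over finitely many channel indices, of a fixed product of factors of the forms

$$\omega^l_{ii'}\ \ (2\le l\le L),\qquad\omega_i^{L+1},\qquad\beta_v^{L+1},\qquad\phi^{(a)}(H^l_{vi})\ \ (1\le l\le L).$$

Products of index sums are index sums.

**Lemma 5.** *For tame $\phi$, the expectation of an index sum has an asymptotic expansion to all orders in descending powers of $\sqrt d$. Its coefficients are moment polynomials.*

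**Proof.** Given the layers below $l$, the columns of $H^l$ are independent with law $\mathcal N(0,\hat K^l)$, where

$$\hat K^l=\sigma_b^2I+\frac{\sigma_w^2}{d_{l-1}}AX^{l-1}(AX^{l-1})^\top.$$

We have $\hat K^1=K^1$. Given the same layers, $\hat K^{l+1}$ is an average of $d$ independent terms whose mean is a smooth function of $\hat K^l$. Induction and the Marcinkiewicz–Zygmund inequality give $\hat K^l-K^l=O(d^{-1/2})$ in every $L^b$ with $b<\infty$. In particular, each factor of an index sum has bounded moments.

Now induct on the highest layer $l$ occurring in the sum. If $l=L+1$, Wick's formula removes the factors from that layer. If $l\le L$, remove the explicit factors $\omega^l_{ii'}$ one at a time by gaussian integration by parts. Each step equates some indices and either removes a second such factor or replaces $\phi^{(a)}(H^l_{vi'})$ by $\sigma_wd^{-1/2}(AX^{l-1})_{vi}\,\phi^{(a+1)}(H^l_{vi'})$.

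Next split the sum according to which indices coincide. In each part, the conditional expectation of the layer-$l$ factors is a product $\Psi(\hat K^l)$ of gaussian moments. By inclusion–exclusion, the sum of the other factors is a linear combination of index sums from lower layers. Its $L^2$ norm is $O(d^{C})$, with an exponent independent of $\phi$.

If $l=1$, we are done. Otherwise, replace $\Psi$ by its Taylor polynomial of degree $R-1$ at $K^l$. The expected error is $O(d^{C-R/2})$, and $R$ is arbitrary. The Taylor polynomial is a combination of index sums from lower layers, with moment polynomials as coefficients. The induction hypothesis applies. □

**B.3 Bounds Along the Flow.** This section adapts the a priori estimates of Huang and Yau (2020). Put $D_w=\nabla f_w\cdot\nabla$ and $T^{(m)}_{v_1\dots v_m}=D_{v_m}\cdots D_{v_2}f_{v_1}$. Then $T^{(2)}(\theta_t)=\Theta_t$, and

$$\frac{d}{dt}T^{(m)}_{v_1\dots v_m}(\theta_t)=-\sum_{w\in S}T^{(m+1)}_{v_1\dots v_mw}(\theta_t)\,(r_t)_w.\tag{B.1}$$

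Regard matrix rows as vectors in $\mathbb R^d$, and write $\langle x\rangle$ for the mean of the entries of $x$. Let $W^l=\omega^l/\sqrt d$ for $2\le l\le L$, and let $P=\mathbf 1\mathbf 1^\top/d$. *Admissible vectors* and their *sizes* are defined recursively:

- The vectors $\mathbf 1$ and $\omega^{L+1}$ have size 1, and $\phi^{(a)}(H^l_v)$ has size $a+1$, for $l\le L$.
- The entrywise product $x\circ x'$ has the sum of the two sizes.
- Multiplication by $W^l$, $(W^l)^\top$, or $P$ increases the size by 1.

There are finitely many expressions of each size, and each $\langle x\rangle$ is an index sum. For a random quantity $Y$, write $Y=\tilde O(d^{-a})$ if $\|Y\|_{L^b}=O(d^{-a+\epsilon})$ for all finite $b$ and all $\epsilon>0$.

**Lemma 6.** *Let $\phi$ be tame.*

*(a) There is a constant $C_0$ such that, if $x$ is admissible of size $n$, then $\sqrt d\,D_wx$ is a linear combination of admissible vectors of size at most $n+C_0$. For $m\ge2$, each entry of $d^{m/2-1}T^{(m)}$ is a linear combination of means of admissible vectors. The coefficients are polynomials in $\sigma_w$, independent of $d$ and $\phi$.*

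*(b) At initialization, $\|x\|_\infty=\tilde O(1)$ for admissible $x$. Also $f=\tilde O(1)$ and $\Theta_0-\Theta=\tilde O(d^{-1/2})$. The entries of $\Theta$ are moment polynomials.*

*(c) Let assumption 1 hold, and fix $n$ and $\epsilon>0$. Outside an event whose probability decays faster than every power of $d$, all admissible $x$ of size at most $n$ satisfy $\sup_t\|x(\theta_t)\|_\infty\le2d^\epsilon$.*

**Proof.** (a) The vectors $\delta^l_{wv}=\sqrt d\,\partial f_w/\partial H^l_v$ are combinations of admissible vectors, because

$$\delta^L_{wv}=\sigma_wA_{wv}\,\omega^{L+1}\circ\phi'(H^L_v),\qquad\delta^l_{wv}=\sigma_w\sum_{v'}A_{v'v}\,\phi'(H^l_v)\circ W^{l+1}\delta^{l+1}_{wv'}.$$

The chain rule gives

$$\sqrt d\,D_w\omega^{L+1}=\sigma_w(AX^L)_w,\qquad\sqrt d\,D_wW^l=\frac{\sigma_w}{d}\sum_v(AX^{l-1})_v(\delta^l_{wv})^\top,$$

$$\sqrt d\,D_wH^l_v=\sum_{v'}\hat K^l_{vv'}\delta^l_{wv'}+\sigma_w(W^l)^\top\sum_{v'}A_{vv'}\,\phi'(H^{l-1}_{v'})\circ\sqrt d\,D_wH^{l-1}_{v'},$$

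where the last term is absent for $l=1$. Since $\langle x\rangle x'=(Px)\circ x'$, the first claim follows from the Leibniz rule. The second follows by applying it repeatedly to $f_v=\sigma_w\sqrt d\,\langle(AX^L)_v\circ\omega^{L+1}\rangle+\sigma_b\beta_v^{L+1}$.

(b) We first show that $\mathbb E\langle x\rangle=O(1)$. For polynomial $\phi$, expand $\langle x\rangle$ as a sum over trees of channel indices. The root carries a factor $1/d$, and each edge carries an entry of $P$ or of some $W^l$. A Wick pairing merges the $W$-edges in pairs. It leaves a connected graph, with $n_1$ vertices and $n_2$ edges, in which each edge carries $1/d$. Its contribution is $O(d^{n_1-n_2-1})=O(1)$. By lemmas 4 and 5, the positive powers of $d$ vanish for tame $\phi$ as well.

For even $b$, we get $\mathbb E\|x\|_\infty^b\le d\,\mathbb E\langle x^{\circ b}\rangle=O(d)$. Hence $\|x\|_\infty=\tilde O(1)$. The output $f$ is conditionally gaussian with covariance $\hat K^{L+1}$, so $f=\tilde O(1)$. Also $\|W^l\|_2=\tilde O(1)$ (Vershynin, 2010, corollary 5.35).

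The derivative of $W^l$ in a unit parameter direction has norm at most $d^{-1/2}$. Induct on the layer for $H^l_v$ and then on the size, using $\|x\|_2\le\sqrt d\|x\|_\infty$. The derivative of an admissible vector in any such direction then has Euclidean norm bounded by a polynomial in the $\|W^l\|_2$ and the sup norms of finitely many admissible vectors. Thus $\|\nabla\langle x\rangle\|_2=\tilde O(d^{-1/2})$.

The gaussian inequality $\|Y-\mathbb EY\|_{L^b}\le C_b\big\|\|\nabla Y\|_2\big\|_{L^b}$ (Pisier, 1986) now gives $\Theta_0-\mathbb E\Theta_0=\tilde O(d^{-1/2})$. By lemma 5, $\mathbb E\Theta_0$ is within $O(d^{-1/2})$ of a matrix of moment polynomials, which is therefore $\Theta$.

(c) We may assume $n\ge2C_0$ and $\epsilon<1/(4n+4)$. By part b, outside an event of the stated probability, the following are at most $d^\epsilon$ at time zero: $\|r_0\|_2$, all $\|W^l\|_2$, and the sup norms of all admissible vectors of size at most $2n$. Lemma 1 then gives $\|W^l\|_2\le2d^\epsilon$ at all times, for large $d$.

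Let $\zeta_m(t)$ be the largest sup norm attained up to time $t$ by an admissible vector of size at most $m$. Part a and lemma 1 give

$$\zeta_m(t)\le d^\epsilon+Cd^{\epsilon-1/2}\zeta_{m+C_0}(t),\qquad m\le2n.\tag{B.2}$$

Suppose $\zeta_n(t)\le2d^\epsilon$. In an expression of size at most $2n$, the smaller factor of each product has size at most $n$. Bound that factor in the sup norm and continue with the larger factor in the Euclidean norm. The process ends at a vector that has size 1 or has bounded entries by assumption 1. Hence $\zeta_{2n}(t)\le Cd^{1/2+2n\epsilon}$.

Applying equation B.2 twice yields $\zeta_n(t)\le d^\epsilon+Cd^{(2n+2)\epsilon-1/2}$, which is less than $2d^\epsilon$ for large $d$. By continuity, the bound holds for all $t$. □

**B.4 Proof of Theorems 1 and 2.** Fix $M\ge2$. Put $E_2=\Theta_0-\Theta$ and $E_m=T^{(m)}(\theta_0)$ for $m\ge3$. Each $E_m$ is $\tilde O(d^{-1/2})$. Work on the event of lemma 6c with $n$ large, and require also $\|r_0\|_2\le d^\epsilon$ and $\|E_2\|_2\le d^{\epsilon-1/2}$. Iterating equation B.1 gives, uniformly in $t$,

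$$\Theta_t-\Theta=E_2+\sum_{m=3}^M(-1)^m\!\!\int\limits_{0<t_m<\dots<t_3<t}\!\!E_m(\cdot,\cdot,r_{t_3},\dots,r_{t_m})\,dt_3\cdots dt_m+O\big(d^{(1-M)/2+C_M\epsilon}\big),\tag{B.3}$$

where $C_M$ denotes a constant depending only on $M$. We also have

$$\begin{aligned}r_t&=e^{-t\Theta_{SS}}r_0-\int_0^te^{-(t-s)\Theta_{SS}}(\Theta_s-\Theta)_{SS}\,r_s\,ds,\\ f_u(\theta_t)&=f_u(\theta_0)-\int_0^t(\Theta_s)_{uS}\,r_s\,ds.\end{aligned}\tag{B.4}$$

Insert equation B.3 into equation B.4. Since $\Theta_{SS}\succeq\sigma_b^2I$, the resulting integrals are bounded multilinear maps when residuals are measured by $\sup_te^{\sigma_b^2t/2}\|r_t\|_2$. Substitute the equation for $r$ repeatedly, moving each term with at least $M$ factors $E_m$ into the error. After finitely many steps,

$$f_u(\theta_t)=Q_t\big(f(\theta_0),E_2,\dots,E_M\big)+O\big(d^{(1-M)/2+C_M\epsilon}\big).\tag{B.5}$$

Here $Q_t$ is a polynomial. Its coefficients are built from $y$, $\Theta$, and iterated integrals of entries of $e^{-s\Theta_{SS}}$, so they are entire functions of $(t,\Theta)$. The same multilinear bounds hold for complex matrices within operator distance $\sigma_b^2/4$ of $\Theta$. On that neighborhood, the coefficients are bounded for $t\ge0$ and converge uniformly as $t\to\infty$.

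Each $\mathcal D^nf_u$ is bounded by a polynomial in $d$ and $\|\theta\|_2$. By lemma 1, $\sup_t|\mathcal D^nf_u(\theta_t)|$ therefore has $L^2$ norm $O(d^{\alpha_n})$ for some $\alpha_n\ge0$. In particular, the exceptional event has negligible effect on expectations. Take expectations in equation B.5 with $M$ large and $\epsilon$ small. Lemma 5 and $Q_t=\tilde O(1)$ give, for every $J$,

$$m_d(t)=\sum_{0\le i<J}b_i(t)d^{-i/2}+R_d(t),\qquad\sup_{0\le t\le\infty}|R_d(t)|=O(d^{-J/2}).\tag{B.6}$$

Each $b_i$ is a finite sum of coefficients of $Q_t$ multiplied by moment polynomials. It is thus entire in $t$ and jointly analytic in $(t,\sigma_w)$. As $t\to\infty$, it converges uniformly on a complex neighborhood of each real $\sigma_w$.

We next differentiate equation B.6 at zero. On $[0,1]$ we have $R_d^{(n+1)}=O(d^{\alpha_{n+1}})$. An $n$th forward difference with step $h$ gives

$$|R_d^{(n)}(0)|\le C\big(h^{-n}d^{-J/2}+h\,d^{\alpha_{n+1}}\big).$$

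Choose $h=d^{-J/(2n+2)}$. Since $J$ is arbitrary, we conclude that

$$b_i^{(n)}(0)\ \text{ is the coefficient of }d^{-i/2}\text{ in }\mathbb E\,\mathcal D^nf_u.\tag{B.7}$$

The function $\mathcal D^nf_u$ is a polynomial in $f$ and the $T^{(m)}$. By lemmas 5 and 6a, the coefficient in statement B.7 is a moment polynomial, the same one for all tame $\phi$. Lemma 4 therefore extends the identities in statement A.3 to our activation: $b_i^{(n)}(0)$ vanishes for odd $i$ and is $\kappa_j$-WL invariant for $i=2j$.

Since $b_i$ is entire, these properties hold for $b_i(t)$ at all finite $t$, and hence at $t=\infty$. Set $c_j=b_{2j}$. Finally, $c_0$ is obtained by setting every $E_m$ to zero in $Q_t$ and using $\mathbb Ef(\theta_0)=0$. □

## Appendix C: Proof of the Lower Bound

For each edge $e$ at a vertex $z$ of $B$, exactly half the fiber of $z$ has $x_e=0$. Degrees in $G$ are thus constant on fibers. For either choice of $A$, a nonzero entry is positive and depends only on the fibers involved.

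To *flip* an edge $e$ means to change $x_e$ in the fibers of both its ends. To *twist* a vertex $z$ has one of three meanings:

- If $z$ is not a root, require odd sum in its fiber.
- If $z$ is a training root, move the label to the other node of its fiber.
- If $z=z_0$, test at $u'$.

Flipping along a walk from $z_0$ to $z$ is a fiber-preserving isomorphism between the instance with test node $u'$ and the instance with test node $u$ twisted at $z$.

**C.1 Equivalence of the Test Nodes.** The special vertices and their shared leaves contain a subdivision of $K_{2j+2}$. If $L\ge2$, some layer-1 partners are not special, because $q>j+1$. Removing the special vertices and their leaves then leaves a connected graph adjacent to every special vertex. So $B$ has a $K_{2j+3}$ minor. If $L=1$ and $j=0$, then $B$ contains a cycle. In all cases, $B$ has treewidth at least $\kappa_j$.

By Seymour and Thomas (1993), a robber can therefore evade $\kappa_j$ cops on $B$. In that game, the robber sees where a moving cop will land and may run along any path that avoids the other cops. We turn this into a strategy with $\kappa_j$ pairs of pebbles in the standard way (Dawar & Richerby, 2007).

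Place a cop on each vertex whose fiber is pebbled. Duplicator maintains a walk from $z_0$ to the robber such that flipping along it relates every pair of pebbles. Initially, any walk to the robber's starting vertex works. Outside the robber's fiber, the flip preserves colors, equality, and adjacency.

When Spoiler lifts a pair, Duplicator defines her bijection fiber by fiber. On the fiber of $z$, she flips along the current walk extended by the robber's reply to a cop landing at $z$. The extension avoids the other cops, so their pairs are unaffected. It ends away from $z$, so the flip permutes the fiber of $z$. Thus $u$ and $u'$ are $(\kappa_j-1)$-WL equivalent.

**C.2 The Smallest Separating Patterns.** For a pattern $F$ and a map $\psi:V(F)\to V(B)$, let $\hom_\psi(F)$ be the part of the sum A.1 in which each vertex $z$ is sent to the fiber of $\psi(z)$.

**Lemma 7.** *Let $F$ have at most $n_E$ edges. Then $\Delta\hom_\psi(F)=0$ unless $\psi$, restricted to the nonisolated vertices, is an isomorphism onto $B$ that matches the test root with $z_0$ and the training roots with $z_1,\dots,z_p$. If $\psi$ is such an isomorphism and $F$ has no isolated vertices, then $\Delta\hom_\psi(F)>0$.*

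**Proof.** We may assume that $\psi$ sends the test root to $z_0$ and the training roots into $\{z_1,\dots,z_p\}$, since otherwise both sums are empty.

Suppose no edge of $F$ is mapped onto some edge $e$ of $B$. Flip along a shortest path from $z_0$ to the nearer end of $e$, and then change $x_e$ in that end's fiber only. This permutes each fiber, exchanges $u$ and $u'$, and fixes the training nodes. It preserves all entries of $A$ except those over $e$. Hence the difference is zero.

We may therefore assume that $\psi$ is a bijection on edges. Suppose a vertex $z$ has two or more nonisolated preimages. Then $z$ is not a root, and each preimage involves a proper subset of the bits at $z$. Each assignment to such a subset has equally many even and odd extensions. Twisting $z$ leaves the sum unchanged, so the difference is zero.

Now $\psi$ is an isomorphism on the nonisolated vertices. If the preimage of a root $z_i$ is not a root, it ranges over both nodes of the fiber. Twisting $z_i$ again leaves the sum unchanged.

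In the remaining case, without isolated vertices, the nonzero terms for $u$ correspond to edge sets of $B$ with all degrees even. The empty set is one of them. The nonzero terms for $u'$ correspond to edge sets with exactly one odd degree, and there are none. □

**C.3 Proof of Theorem 3.** First let $\phi$ be a polynomial. By equation A.2 and lemma 7, $\Delta\mathbb E\,\mathcal D^nf_u$ contains no power of $\sigma_w$ below $n_E$. We compute its coefficient of $\sigma_w^{n_E}d^{-j}$.

*Dependence on time.* Replace $g_v$ by $\lambda_vg_v$ in the loss, where the $\lambda_v$ are formal variables. The exponent of $\lambda_v$ counts the edges at training roots placed at $v$. By lemma 7, only the coefficient of $\prod_{v\in S}\lambda_v$ contributes.

Put $\rho_v=1-\sigma_b\beta_v^{L+1}$ and $\partial_v=\nabla g_v\cdot\nabla$. Omitting multiples of the $\lambda_v^2$, we have

$$\mathcal D=\sum_{v\in S}\Big(\sigma_b\rho_v\frac{\partial}{\partial\beta_v^{L+1}}+\lambda_v\rho_v\partial_v-\lambda_v\sigma_bg_v\frac{\partial}{\partial\beta_v^{L+1}}\Big).\tag{C.1}$$

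A term of $\mathcal D^nf_u$ that does not contain $\lambda_v$ does not depend on $\beta_v^{L+1}$. So the last operator in equation C.1 contributes nothing to the multilinear terms. The first operator, summed over $v$, multiplies a product of $m$ distinct $\rho_v$ by $-m\sigma_b^2$. By induction, the multilinear part of $\mathcal D^nf_u$ is

$$\sum_m a_{m,n}\sum_{\substack{v_1,\dots,v_m\in S\\\text{distinct}}}\Big(\prod_{i=1}^m\lambda_{v_i}\rho_{v_i}\Big)\partial_{v_m}\cdots\partial_{v_1}f_u,$$

where $a_{m,n+1}=a_{m-1,n}-m\sigma_b^2a_{m,n}$, with $a_{0,0}=1$, all other $a_{m,0}=0$, and $a_{-1,n}=0$. Since $\tau'=1-\sigma_b^2\tau$, the number $a_{m,n}$ is the $n$th derivative of $\tau^m/m!$ at zero.

The $\rho_v$ have mean 1 and are independent of each other and of the remaining parameters. The coefficient we seek is therefore $a_{p,n}$ times the coefficient of $\sigma_w^{n_E}d^{-j}$ in

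$$\Delta\sum_{\text{orderings }v_1,\dots,v_p\text{ of }S}\mathbb E\,\partial_{v_p}\cdots\partial_{v_1}g_u.\tag{C.2}$$

*Dependence on the activation.* Expand expression C.2 in diagrams. These have $p+1$ trees and no isolated vertices. By lemma 7, a contributing diagram has a pattern isomorphic to $B$, with roots matched to roots. The isomorphism preserves layers, because the layer of a vertex is $L+1$ minus its distance to the set of roots.

Each vertex of $B$ in layers $1,\dots,L$ has exactly one edge to the layer above. So no two hidden vertices of the diagram have been identified, and each has exactly $q$ children. Bias marks are therefore paired within single vertices. These are Wick pairs, since gradient pairs join different trees, and they do not affect the order. Summing over the marks at one hidden vertex gives

$$\sum_b\binom{q+b}{b}\phi_{q+b}\,\mathbb E(\sigma_b\xi)^b=\frac{\mu_q}{q!}.$$

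All other factors are positive and independent of $\phi$. The required coefficient of expression C.2 is thus $C'\mu_q^{n_H}$, with $C'\ge0$ independent of $\phi$.

*Positivity.* It remains to exhibit one contributing diagram of order exactly $j$. Take the trees of the template. Pair the leaves as in $B$, and make hidden partners mates. Each training tree shares a leaf with the test tree, so one such pair for each training tree can serve as its gradient pair. The special vertices form one class of size $2j+2$, and every other class is a pair of partners. By equation A.2, the order is $j$. Hence $C'>0$.

*Passage to smooth activations.* Set $C=C'/p!$. For polynomial $\phi$, we have shown that the coefficient of $d^{-j}$ in $\Delta\mathbb E\,\mathcal D^nf_u$ equals

$$C\mu_q^{n_H}\,(\tau^p)^{(n)}(0)\,\sigma_w^{n_E}+O(\sigma_w^{n_E+1}).\tag{C.3}$$

The derivatives of this coefficient in $\sigma_w$ are linear combinations of moment polynomials. At $\sigma_w=0$, the number $\mu_q$ is itself a gaussian moment at $K^1$. Lemma 4, applied at $\sigma_w=0$, therefore extends formula C.3 to every tame $\phi$.

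Now let assumption 1 hold. By statement B.7, formula C.3 describes $\Delta c_j^{(n)}(0)$ for every $n$. Each Taylor coefficient of $\Delta c_j$ in $\sigma_w$ is entire in $t$, so equation 4.5 follows for finite $t$. The uniform convergence on complex neighborhoods in section B.4 gives analyticity and equation 4.5 at $t=\infty$ as well.

Since $\mu_q\ne0$ and $\tau(t)>0$, the analytic function $\sigma_w\mapsto\Delta c_j(t)$ is not identically zero. It therefore has finitely many zeros in each bounded interval. Together with section C.1, this proves theorem 3. □
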